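\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\bv{\mathbf{v}}
\def\M{\mathbf{M}}
\def\K{\mathbf{K}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cB{\mathcal{B}}
\def\hmu{\hat{\mu}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Disintegration with the true conditional]{Disintegration of the Christoffel function with the true conditional, and a sharp Szeg\H{o} inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the Christoffel function of a measure is, up to an explicit error, the product of the Christoffel functions of its marginal and of its \emph{true} conditional. Let $s$ be the degree in the conditioning variable and $t$ the degree in the $p$ other variables. The error is bounded by $1/s$ times square roots of Fisher informations, with a constant independent of $t$ and $p$. For the uniform measure on any convex body it is $O((t+p)/s)$ up to logarithms, and the order $t/s$ cannot be improved. We also obtain a sharp non-asymptotic form of the Szeg\H{o} limit for Christoffel functions on the circle, $\Vert wK_N-N\Vert_2\leq\Vert w'/w\Vert_2$. Its extremals are exactly the Bernstein--Szeg\H{o} weights, and it holds with the same constant for matrix weights of any size.
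\end{abstract}
\maketitle

\section{Introduction}
Let $\mu$ be a compactly supported probability measure on $\R^n\times\R^p$, with marginal $\phi$ on $\R^n$ and conditional probabilities $\hmu_\x$ on $\R^p$. Lasserre \cite{L1} showed that its Christoffel function (CF) of degree $t$ can be written
\begin{equation}\label{lasserre}
\Lambda^\mu_t(\x,\y)=\Lambda^\phi_t(\x)\,\Lambda^{\nu_{\x,t}}_t(\y),
\end{equation}
where $\nu_{\x,t}$ is a linear functional produced by convex duality. The motivating idea is that the CF should disintegrate as the measure does. He asked for a non-asymptotic comparison of the second factor with the conditional $\hmu_\x$. He also conjectured that $\nu_{\x,t}$ is independent of $t$ and has a representing measure.

This paper determines when, and how accurately, the second factor is the CF of $\hmu_\x$ itself. In total degree a dimension count already rules this out. Indeed, the integrals of $1/\Lambda^\mu_t$ and $1/(\Lambda^\phi_t\Lambda_t^{\hmu_\x})$ with respect to $\mu$ are $\binom{n+p+t}{t}$ and $\binom{n+t}{t}\binom{p+t}{t}$. We therefore use the CF $\Lambda^\mu_{s,t}$ of the polynomials of degree at most $s$ in each $x_i$ and total degree at most $t$ in $\y$. With $d:=\binom{p+t}{t}$, put
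\begin{equation}\label{Delta}
\Delta_{s,t}(\mu):=\frac{1}{(s+1)^n\,d}\int\left|\frac{1}{\Lambda^\mu_{s,t}(\x,\y)}-\frac{1}{\Lambda^\phi_s(\x)\,\Lambda^{\hmu_\x}_t(\y)}\right|d\mu .
\end{equation}
This is the $L^1$ distance between two probability densities, so $\Delta_{s,t}\leq2$.

\paragraph{Contribution} There are three main results.

(i) For $n=1$ and a marginal on $[-1,1]$ we prove that, for all $s$, $t$ and $p$,
\begin{equation}\label{intro-1}
\Delta_{s,t}(\mu)\leq\frac{8\,\big(\sqrt{\cI_t(\mu)}+\sqrt{\cI_0(\mu)}\,\big)}{2s+1}.
\end{equation}
Here $\cI_t$ is a Fisher information that measures how fast the moment matrices of the slices vary with $x$. The order $1/s$ is exact (Theorem \ref{th-main}). On $[-1,1]^n$, if the log-density is $L$-Lipschitz in each angle $\arccos x_i$, the bound is $16nL/(2s+1)$. It holds for every $t$, with no regularity in $\y$ (Theorem \ref{th-box}).

(ii) The support of the conditional may move with $x$. For the uniform measure on \emph{any} convex body in $\R\times\R^p$,
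\begin{equation}\label{intro-2}
\Delta_{s,t}(\mu)\leq C\,\eta\,\log^4(2+1/\eta),\qquad\eta:=(t+p)/s,
\end{equation}
with an absolute constant $C$, while $\Delta_{s,t}\geq c\,t/s$ for a square (Theorem \ref{th-convex}). So for fixed $p$, the threshold for disintegration on convex bodies is exactly $t=o(s)$.

(iii) Let $w$ be a positive weight on the circle, and let $K_N$ be its reciprocal CF for polynomials of degree less than $N$. The classical asymptotics say that $wK_N/N\to1$. We show that for \emph{every} $N$,
\begin{equation}\label{intro-3}
\int_0^{2\pi}(wK_N-N)^2\,d\theta\ \leq\ \int_0^{2\pi}(w'/w)^2\,d\theta .
\end{equation}
Equality holds if and only if $1/w$ is a trigonometric polynomial of degree at most $N$, and it always holds in the limit $N\to\infty$. The inequality remains true with constant $1$ for matrix weights (Theorem \ref{th-sharp}). To our knowledge even the scalar case is new.

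For fixed $t$, we also show that the two-degree analogue of $\nu_{x,t}$ converges to the true conditional at rate $1/s$. So both conjectured properties hold for it asymptotically (Corollary \ref{cor-nu}).

\paragraph{Earlier work} The almost everywhere limit $wK_N/N\to1$ for Szeg\H{o} weights is due to M\'at\'e, Nevai and Totik \cite{MNT}. See \cite{DP} for matrix weights of fixed size, \cite{KL} for several variables, and \cite{BHV} for density recovery with mollified kernels. Product measures are discussed in \cite{LS}. Viewing a bivariate measure as a matrix weight is a standard device \cite{DGIM}. In our problem, however, the size of the matrix grows with $t$. When the support moves, the ratio between values of the weight at different points also grows exponentially in $t$. We therefore need estimates that depend on neither quantity.

\section{Notation, definitions and preliminary results}
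\subsection{Notation and definitions}
The letters $C,c$ denote positive absolute constants. The vector of monomials of degree at most $t$ is $\bv_t(\y)$, and $\M_t(\cdot)$ denotes the corresponding moment matrix. The arcsine measure $dx/(\pi\sqrt{1-x^2})$ on $[-1,1]$ is denoted by $\lambda$.

\paragraph{Christoffel function} Let $(q_a)$ be an $L^2(\mu)$-orthonormal basis of a finite-dimensional space $V$ of polynomials. We write $K:=1/\Lambda=\sum_aq_a^2$, with the same indices as $\Lambda$. Then $\int K\,d\mu=\dim V$. Since $K(\x)=\sup_{q\in V}q(\x)^2/\int q^2d\mu$, the function $K$ increases with $V$ and decreases with $\mu$.

\paragraph{Functions on the circle} Let $z=e^{i\theta}$, $dm=d\theta/2\pi$ and $D=-i\,d/d\theta$, and let $|D|$ be the multiplier $z^k\mapsto|k|z^k$. For a $d\times d$ matrix $F$, we write $|F|_r$ for its Schatten norm and $\re F=(F+F^*)/2$. If $F$ is Hermitian, $F_\pm\succeq0$ are its positive and negative parts. For a matrix function, $\Vert F\Vert_r:=(\int|F|_r^r\,dm)^{1/r}$.

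Let $H_+$ and $H_-$ be the subspaces of $L^2(m;\C^d)$ with frequencies $\geq0$ and $<0$, and let $\Pi$ and $\Pi'$ be the orthogonal projections onto them. We use the noncommutative M.~Riesz theorem \cite{R}: the projection of a matrix function onto a half-line of frequencies has norm at most $c_r$ for $\Vert\cdot\Vert_r$, where, independently of $d$,
\[c_2=1,\qquad c_r\leq Cr'\quad(1<r\leq2,\ \ 1/r+1/r'=1).\]

\paragraph{Matrix weights} A \emph{weight} is an integrable $d\times d$ matrix function $W$ with $W\succ0$ almost everywhere. It is \emph{admissible} if it is absolutely continuous, positive definite everywhere, and
\[T:=W^{-1/2}\,W'\,W^{-1/2}\quad\text{satisfies}\quad\Vert T\Vert_2<\infty.\]
Let $\cP_N$ be the space of $\C^d$-valued polynomials in $z$ of degree less than $N$. Take a basis $(q_a)$ of $\cP_N$ that is orthonormal for $\int q^*Wq\,dm$, and set
\[\K_N(\theta,\theta'):=\sum_aq_a(\theta)q_a(\theta')^*,\qquad A_N(\theta):=W(\theta)^{1/2}\,\K_N(\theta,\theta)\,W(\theta)^{1/2}.\]
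Then $\int\tr A_N\,dm=Nd$. For $d=1$ we have $A_N=wK_N$.

\subsection{The phase function of a weight}
\begin{lemma}\label{lem-phase}
An admissible weight has factorizations $W=g^*g=h^*h$ in which $g^{\pm1}$ and $h^{\pm1}$ are absolutely continuous with derivatives in $L^2$, the frequencies of $g^{\pm1}$ are nonnegative, and those of $h^{\pm1}$ are nonpositive. If $W$ is even, one may take $h(\theta)=g(-\theta)$. Put
\[U:=gW^{-1/2},\quad S:=gh^{-1},\quad\Omega:=(DS)S^*,\quad\Gamma_g:=(Dg)g^{-1},\quad\Gamma_h:=(Dh)h^{-1}.\]
Then $U$ and $S$ are unitary, and
\begin{equation}\label{Omega}
\Omega=\re\Gamma_g-S(\re\Gamma_h)S^*,\qquad\tr\Omega=|D|\log\det W .
\end{equation}
Moreover $\Vert\Omega\Vert_r\leq2c_r\Vert T\Vert_r$, and $\Vert\Omega\Vert_2\leq\Vert T\Vert_2$ with equality if $d=1$.
\end{lemma}
\begin{proof}
As $W^{\pm1}$ are bounded, the Wiener--Masani theorem \cite{WM} gives $W=g^*g$ with $g^{\pm1}$ bounded and analytic in the disc. Denote translation by $\varepsilon$ by a subscript. Then
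\[(g^*)^{-1}(W_\varepsilon-W)\,g_\varepsilon^{-1}=(g_\varepsilon g^{-1}-I)^*-(gg_\varepsilon^{-1}-I).\]
The first term on the right has only negative frequencies and the second only positive ones. Hence $\Vert g_\varepsilon-g\Vert_2=O(\varepsilon)$, and so $g'\in L^2$. Applying this to $W(-\theta)$ gives $h$.

The matrices $U$ and $S$ are clearly unitary. Therefore $\Omega=\Gamma_g-S\Gamma_hS^*$ is Hermitian, which gives the first formula in \eqref{Omega}. Differentiating $W=g^*g$ yields
\[\Gamma_g-\Gamma_g^*=-i\,UTU^*.\]
The frequencies of $\Gamma_g$ are positive, so $\Gamma_g$ is the positive-frequency part of the right side. Thus $\Vert\Gamma_g\Vert_r\leq c_r\Vert T\Vert_r$ and $\Vert2\re\Gamma_g\Vert_2=\Vert T\Vert_2$. The same holds for $\Gamma_h$, with negative frequencies. Since $-i\tr T=D\log\det W$, all the claims follow.
\end{proof}

Expressing inverses of Toeplitz matrices through Hankel operators of $z^NS$ is a classical idea; see e.g.\ \cite{BW}. The version below has a positive remainder of known trace, and so needs no smallness assumption. For $F$ with $F'\in L^2$, let
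\[F[\theta,\theta']:=\frac{F(\theta')-F(\theta)}{1-e^{i(\theta-\theta')}}.\]
This is the integral kernel of the commutator $[\Pi,F]$, as one checks on $F=z^k$.

\begin{lemma}\label{lem-exact}
Let $W$ be admissible, let $\Theta:=z^NS$, and let $\Phi$ be the negative-frequency part of $\Theta$. There is a trace class operator $R\succeq0$ such that
\begin{equation}\label{exact}
g(\theta)\K_N(\theta,\theta')g(\theta')^*=\big(\Theta[\theta,\theta']-\Phi[\theta,\theta']\big)\Theta(\theta')^*-\Theta(\theta)\Phi[\theta',\theta]^*-R(\theta,\theta').
\end{equation}
The identity also holds almost everywhere on the lines $\theta'=\pm\theta$, where $F[\theta,\theta]:=DF$ and $\Vert R(\theta,\pm\theta)\Vert_1\leq\tr R$. Moreover
\begin{equation}\label{remainder}
\tr R\leq\frac{\Vert\Omega\Vert_2^2}{2N},\qquad\Vert D\Phi\Vert_r\leq c_r\Vert\Omega\Vert_r,\qquad\lim_{N\to\infty}\Vert D\Phi\Vert_2=0,
\end{equation}
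and $R=0$ if $\Phi=0$.
\end{lemma}
\begin{proof}
The left side of \eqref{exact} is the kernel of the orthogonal projection $P$ onto
\[g\cP_N=gH_+\cap gz^NH_-=H_+\cap\Theta H_-.\]
The projection onto $\Theta H_-$ is $\Theta\Pi'\Theta^*$. Hence $B:=\Pi\,\Theta\Pi'\Theta^*\,\Pi\succeq P$. Let $H:=\Pi'\Theta\Pi=-[\Pi,\Phi]$. Expanding $B=\Pi-(1-\Pi')\Theta\Pi\Theta^*(1-\Pi')$ gives
\[B=[\Pi,\Theta]\Theta^*+H\Theta^*+\Theta H^*-HH^*.\]
This is \eqref{exact}, with $R:=HH^*+(B-P)\succeq0$.

Write $\Theta=\sum\Theta_kz^k$ and $S=\sum S_kz^k$. Then $\tr B=\sum_{k>0}k|\Theta_k|_2^2$ and $\tr HH^*=\sum_{k<0}|k||\Theta_k|_2^2$. By \eqref{Omega} their difference is $\int\tr(NI+\Omega)\,dm=Nd=\tr P$. Therefore
\[\tr R=2\tr HH^*=2\sum_{k>N}(k-N)|S_{-k}|_2^2\leq\frac{\Vert DS\Vert_2^2}{2N}=\frac{\Vert\Omega\Vert_2^2}{2N}.\]
Next, $z^{-N}D\Phi$ is obtained from $DS$ by the Fourier multiplier
\[(1-N/|k|)\,1_{k<-N}=\sum_{j\geq N}\frac{N}{j(j+1)}\,1_{k<-j}.\]
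This is a convex combination of Riesz projections, and it tends to $0$ pointwise. This proves \eqref{remainder}.

Finally, write $R(\theta,\theta')=\sum_ar_a(\theta)r_a(\theta')^*$ with $\sum_a\Vert r_a\Vert^2=\tr R$. The function $\theta\mapsto R(\theta,\pm\theta+\varepsilon)$ has $L^1$ norm at most $\tr R$, and it depends continuously on $\varepsilon$ in $L^1$. For almost every $\varepsilon$, \eqref{exact} holds almost everywhere on the line $\theta'=\pm\theta+\varepsilon$. All its terms converge in measure as $\varepsilon\to0$.
\end{proof}

\subsection{A sharp inequality for Christoffel functions}
\begin{theorem}\label{th-sharp}
For every admissible weight $W$, of any size, and every $N\geq1$,
\begin{equation}\label{sharp}
\Vert A_N-NI\Vert_2\ \leq\ \Vert\Omega\Vert_2\ \leq\ \Vert W^{-1/2}W'W^{-1/2}\Vert_2 .
\end{equation}
The first inequality is an equality if and only if $W^{-1}$ is a trigonometric polynomial of degree at most $N$. The second is an equality if $d=1$. Moreover $A_N-NI\to U^*\Omega U$ in $L^2$ as $N\to\infty$.
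\end{theorem}
\begin{proof}
The second inequality is in Lemma \ref{lem-phase}. The functions $u_a:=gq_a$ form an orthonormal basis of $g\cP_N\subset H_+$. Let $P$ be the projection onto this space, and let $A:=UA_NU^*=\sum_au_au_a^*$. Applying Parseval's identity to each function $u_b^*u_a$ gives
\[\Vert A\Vert_2^2=\sum_{a,b}\sum_{k\in\mathbb{Z}}|\langle z^{-k}u_a,u_b\rangle|^2=Nd+2\sum_a\sum_{k\geq1}\Vert Pz^{-k}u_a\Vert^2 .\]
Now $P\preceq\Pi$, and $\sum_{k\geq1}\Vert\Pi z^{-k}u\Vert^2=\langle Du,u\rangle$ for $u\in H_+$. Hence
\begin{equation}\label{LT}
\Vert A\Vert_2^2\leq Nd+2\sum_a\langle Du_a,u_a\rangle .
\end{equation}
We have $Du_a=gDq_a+\Gamma_gu_a$. The sum $\sum_a\langle gDq_a,gq_a\rangle$ is the trace of $D$ on $\cP_N$, which is $dN(N-1)/2$ whatever the weight. So \eqref{LT} reads
\[\Vert A\Vert_2^2\leq dN^2+2\int\tr(A\re\Gamma_g)\,dm.\]
Since $\int\tr A\,dm=Nd$ and $\int\Gamma_g\,dm=0$, this is equivalent to
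\begin{equation}\label{half}
\Vert A-NI\Vert_2^2\leq2\int\tr\big((A-NI)\re\Gamma_g\big)\,dm .
\end{equation}
The map $q\mapsto z^{N-1}q(-\theta)$ preserves $\cP_N$. So we may apply \eqref{half} to $W(-\theta)$, whose analytic factor is $h(-\theta)$. After conjugation by $S$, this gives \eqref{half} with $-S(\re\Gamma_h)S^*$ in place of $\re\Gamma_g$. By \eqref{Omega}, the mean of the two inequalities is
\[\Vert A-NI\Vert_2^2\leq\int\tr\big((A-NI)\,\Omega\big)\,dm,\]
and \eqref{sharp} follows by the Cauchy--Schwarz inequality.

Suppose that $\Vert A-NI\Vert_2=\Vert\Omega\Vert_2$. Then \eqref{LT} is an equality, so $g\cP_N$ is invariant under $\Pi z^{-1}$. Let $g_0$ be the constant Fourier coefficient of $g$, which is invertible. The columns of $g^{-1}(g-g_0)/z$ then lie in $\cP_N$. Thus $g^{-1}$ is a polynomial of degree at most $N$, and $W^{-1}$ has degree at most $N$.

On the diagonal, Lemma \ref{lem-exact} reads
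\begin{equation}\label{diag}
A-NI=\Omega-2\re\big((D\Phi)\Theta^*\big)-R(\theta,\theta).
\end{equation}
If $W^{-1}$ has degree at most $N$, then $h^{-1}=W^{-1}h^*$ has frequencies $\geq-N$. So $\Phi=0$ and $A-NI=\Omega$, which proves the converse. For general $W$, \eqref{diag} and \eqref{remainder} show that $A-NI\to\Omega$ in $L^1$. By \eqref{sharp} the convergence is weak in $L^2$, and it is strong because the norms never exceed $\Vert\Omega\Vert_2$.
\end{proof}

For $d=1$, the intermediate inequality \eqref{LT} is dual to a bound on sums of eigenvalues of the Benjamin--Ono Lax operator. That bound follows from the trace formulas of G\'erard and Kappeler \cite{GK}, which suggested this step.

\subsection{From the circle to the interval}
Let $W$ be an even weight and $N=2s+1$. The space $z^{-s}\cP_N$ is the orthogonal sum of its even and odd parts. The even part consists of the polynomials of degree at most $s$ in $x=\cos\theta$. Its kernel on the diagonal is
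\[\K^e_s(\theta)=\tfrac12\big(\K_N(\theta,\theta)+z^{1-N}\K_N(\theta,-\theta)\big).\]
For $W=1$ this kernel is $k_s:=K^\lambda_s=\frac12(N+\sin N\theta/\sin\theta)\leq N$. Define
\[A^e_s:=W^{1/2}\K^e_sW^{1/2},\qquad\cE_s(W):=\frac{\Vert A^e_s-k_sI\Vert_1}{(s+1)d}\ \leq2 .\]

\begin{proposition}\label{prop}
Let $W$ be an even weight and $N=2s+1$.

(i) If $W$ is admissible, then $\cE_s(W)\leq8\Vert T\Vert_2/(N\sqrt d)$. Moreover $\tr A^e_s-dk_s\to\frac12|D|\log\det W$ weakly in $L^1$.

(ii) If $W_1\succeq W$ is an even weight, then
\[\cE_s(W)\leq\cE_s(W_1)+\frac4d\int\tr(I-W_1^{-1}W)\,dm.\]

(iii) If $W$ is admissible and $\Vert T\Vert_1\leq\varepsilon Nd$ with $0<\varepsilon\leq e^{-2}$, then $\cE_s(W)\leq C\varepsilon\log^3(1/\varepsilon)$.
\end{proposition}
\begin{proof}
(i) Take $h(\theta)=g(-\theta)$. Then $\Theta(-\theta)=\Theta(\theta)^*$ and $S(0)=S(\pi)=I$. Put $\theta'=-\theta$ in \eqref{exact} and multiply on the right by $z\Theta(\theta)^*$. The left side becomes $z^{1-N}g(\theta)\K_N(\theta,-\theta)g(\theta)^*$. The leading term on the right becomes $(\Theta(\theta)-\Theta(-\theta))/(2i\sin\theta)$. Adding \eqref{diag}, we obtain
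\begin{equation}\label{even}
2U(A^e_s-k_sI)U^*=\Omega+\frac{z^N(S(\theta)-I)-z^{-N}(S(-\theta)-I)}{2i\sin\theta}+Z,
\end{equation}
where $Z$ collects the four terms with $\Phi$ and the two terms with $R$.

Let $J_\theta$ be the shorter arc from $-\theta$ to $\theta$; it contains $0$ or $\pi$. By Fubini's theorem, for every function $a\geq0$,
\[\int\frac{1}{2|\sin\theta|}\Big(\int_{J_\theta}a(\sigma)\,d\sigma\Big)dm(\theta)=\int\kappa\,a\,dm,\qquad\kappa(\theta):=\big|\log|\tan(\theta/2)|\big|.\]
We apply this with $a=|S'|_1=|\Omega|_1$ to the fraction in \eqref{even}, and with $a=|\Phi'|_1$ to $\Phi[\pm\theta,\mp\theta]$. The fraction has $L^1$ norm at most $\int\kappa|\Omega|_1dm$, and
\[\Vert Z\Vert_1\leq2\int(1+\kappa)|D\Phi|_1\,dm+2\tr R.\]
By H\"older's inequality and \eqref{remainder},
\begin{equation}\label{master}
Nd\,\cE_s(W)\leq\Vert1+\kappa\Vert_{r'}\,d^{1/r'}(1+2c_r)\Vert\Omega\Vert_r+\Vert T\Vert_2^2/N .
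\end{equation}
Here $\Vert\kappa\Vert_{r'}\leq Cr'$. Also $\Vert\kappa\Vert_2=\pi/2$, because $\log|\cot(\theta/2)|=2\sum_{k\text{ odd}}\cos(k\theta)/k$.

Take $r=2$ and $b:=\Vert T\Vert_2/(N\sqrt d)$. Then $\cE_s(W)\leq3(1+\pi/2)b+b^2$, which is at most $8b$ if $b\leq1/4$. If $b>1/4$, use $\cE_s(W)\leq2$.

As $s\to\infty$, $\Vert Z\Vert_1\to0$ by \eqref{remainder}. The fraction in \eqref{even} tends weakly to $0$ by the Riemann--Lebesgue lemma, since $(S-I)/\sin\theta$ is integrable. Taking traces gives the stated limit.

(ii) By its variational characterization, $\K^e_s$ decreases when the weight increases. Let $A_1$ be the matrix $A^e_s$ of $W_1$, and let $Q:=W^{1/2}W_1^{-1/2}$, which is a contraction. Then $A^e_s\succeq QA_1Q^*$, and so
\[k_sI-A^e_s\preceq k_s(I-QQ^*)+Q(k_sI-A_1)_+Q^*.\]
The right side is positive semidefinite. Therefore
\[\tr(k_sI-A^e_s)_+\leq N\tr(I-W_1^{-1}W)+\tr(k_sI-A_1)_+ .\]
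Since $\int\tr(k_sI-A^e_s)\,dm=0$, we have $\Vert k_sI-A^e_s\Vert_1=2\int\tr(k_sI-A^e_s)_+\,dm$. The same holds for $A_1$, and (ii) follows.

(iii) We construct a majorant of $W$ with bounded logarithmic derivative. Write $W'=X_+-X_-$ with $X_\pm:=W^{1/2}T_\pm W^{1/2}$. As $\tr T=(\log\det W)'$ has mean zero, $\int\tr T_\pm\,dm\leq\varepsilon Nd/2$. Put
\[E_\pm(\theta):=\int_0^\infty e^{-N\sigma}X_\pm(\theta\pm\sigma)\,d\sigma\succeq0,\qquad W_1:=W+E_++E_- .\]
The weight $W_1$ is even, because $E_+(-\theta)=E_-(\theta)$. Moreover
\[(W+E_\pm)'=\pm(NE_\pm-X_\mp),\qquad W_1'=N(E_+-E_-).\]
Since $\log\det(W+E_\pm)$ is periodic,
\[N\int\tr\big((W+E_\pm)^{-1}E_\pm\big)\,dm=\int\tr\big((W+E_\pm)^{-1}X_\mp\big)\,dm\leq\varepsilon Nd/2 .\]
Hence $\int\tr(I-W_1^{-1}W)\,dm=\int\tr\big(W_1^{-1}(E_++E_-)\big)dm\leq\varepsilon d$.

It follows that $T_1:=W_1^{-1/2}W_1'W_1^{-1/2}$ satisfies $\Vert T_1\Vert_1\leq\varepsilon Nd$. Also $-NI\preceq T_1\preceq NI$, because $0\preceq E_\pm\preceq W_1$. So $\Vert T_1\Vert_r\leq N(\varepsilon d)^{1/r}$. By \eqref{master} and Lemma \ref{lem-phase},
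\[\cE_s(W_1)\leq C(r')^3\varepsilon^{1/r}+\varepsilon.\]
Choose $r'=\log(1/\varepsilon)$ and apply (ii).
\end{proof}

\section{Main result}
Let $\mu$ be a compactly supported probability measure on $[-1,1]\times\R^p$, with marginal $\phi=w\lambda$. Associate with it the even matrix function
\[W(\theta):=w(x)\,\M_t(\hmu_x),\qquad x=\cos\theta .\]
When $W$ is admissible, define
\[\cI_t(\mu):=\frac1d\int\tr\big((W^{-1}W')^2\big)\,dm=\frac{\Vert T\Vert_2^2}{d}.\]
Up to normalization, this is the mean Fisher information of the Gaussian laws with covariances $W(\theta)$. For $t=0$, $W$ is the scalar weight $w$.

\begin{theorem}\label{th-main}
Assume that $W$ is admissible, and let $s\geq1$.

(i) The bound \eqref{intro-1} holds.

(ii) Its order in $s$ is exact unless $\det\M_t(\hmu_x)$ is constant:
\[\liminf_{s\to\infty}\ s\,\Delta_{s,t}(\mu)\geq\frac1{2d}\,\big\Vert\,|D|\log\det\M_t(\hmu_{\cos\theta})\,\big\Vert_1 .\]

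(iii) The polynomial $\overline K:=K^\mu_{s,t}+(1-x^2)K^{(1-x^2)\mu}_{s-1,t}$ satisfies
\begin{equation}\label{pell}
\frac1d\iint\left(\frac{w(x)\,\overline K(x,\y)}{K^{\hmu_x}_t(\y)}-(2s+1)\right)^2K^{\hmu_x}_t(\y)\,\hmu_x(d\y)\,\lambda(dx)\leq\cI_t(\mu).
\end{equation}
Equality holds if $\mu$ is a product measure and $1/w$ is a polynomial of degree at most $2s+1$.
\end{theorem}
\begin{proof}
Let $e=e(x,\y)$ be the unit vector in the direction of $\M_t(\hmu_x)^{-1/2}\bv_t(\y)$. Then $\int ee^TK_t^{\hmu_x}d\hmu_x=I$. So by Jensen's inequality, for Hermitian $F$ and $r=1,2$,
\begin{equation}\label{jensen}
\int|e^TFe|^r\,K^{\hmu_x}_t\,d\hmu_x\leq|F|_r^r .
\end{equation}
Identify the polynomial $\bv_t(\y)^Tq(x)$ with the vector $q(\cos\theta)$. This is an isometry into $L^2(W)$. The odd part of $z^{-s}\cP_{2s+1}$ consists of $\sin\theta$ times the polynomials of degree at most $s-1$ in $x$. Therefore
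\[wK^\mu_{s,t}=(e^TA^e_se)\,K^{\hmu_x}_t,\qquad w\overline K=(e^TA_{2s+1}e)\,K^{\hmu_x}_t .\]
Now \eqref{pell} follows from \eqref{jensen} and Theorem \ref{th-sharp}. For a product measure it reduces to the case $d=1$, which gives the equality statement.

Similarly, \eqref{jensen} with $r=1$ gives
\begin{equation}\label{one}
\int\big|K^\mu_{s,t}-k_sK^{\hmu_x}_t/w\big|\,d\mu\leq(s+1)\,d\;\cE_s(W).
\end{equation}
Also $\int|K^\phi_s-k_s/w|\,K_t^{\hmu_x}d\mu=(s+1)d\,\cE_s(w)$. So for any weight $W$, admissible or not,
\begin{equation}\label{two}
\Delta_{s,t}(\mu)\leq\cE_s(W)+\cE_s(w).
\end{equation}
Part (i) now follows from Proposition \ref{prop}(i).

Integrating first in $\y$ gives
\[(s+1)\,d\,\Delta_{s,t}(\mu)\geq\Vert\tr A^e_s-d\,wK^\phi_s\Vert_1.\]
By Proposition \ref{prop}(i), the function on the right tends weakly to $\frac12|D|\log(\det W/w^d)$. This proves (ii).
\end{proof}

For $t=0$ and $w=1$, \eqref{pell} says that $\overline K=2s+1$. This is the generalized Pell equation of \cite{L2}. So \eqref{pell} is also a sharp stability estimate for that equation.

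\paragraph{Several conditioning variables} The proof of \eqref{one} remains valid when $\bv_t$ is any finite vector of polynomials. Its constants do not depend on the length of that vector, so the estimate can be iterated.

\begin{theorem}\label{th-box}
Let $\mu=f\cdot(\lambda^{\otimes n}\otimes\psi)$ be a probability measure, where $\psi$ is compactly supported in $\R^p$, $\M_t(\psi)\succ0$, and $f>0$ is Borel. Assume that $\log f(\cos\theta_1,\ldots,\cos\theta_n,\y)$ is $L$-Lipschitz in each $\theta_i$. Then
\[\Delta_{s,t}(\mu)\leq\frac{16\,nL}{2s+1}.\]
\end{theorem}
\begin{proof}
Fix $x_1,\ldots,x_{i-1}$. Let $K_i$ be the reciprocal CF of $f\cdot(\lambda^{\otimes(n-i+1)}\otimes\psi)$ in the remaining variables, with the same degrees as before. Thus $K_1=K^\mu_{s,t}$ and $K_{n+1}=K_t^{\hmu_\x}/w$, where $\phi=w\lambda^{\otimes n}$.

Condition this measure on $x_i$. The resulting matrix weight has size $(s+1)^{n-i}d$ and satisfies $-LI\preceq T\preceq LI$. By \eqref{one} and Proposition \ref{prop}(i),
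\[\int|K_i-k_s(x_i)K_{i+1}|\,f\,d(\lambda^{\otimes(n-i+1)}\otimes\psi)\leq(s+1)^{n-i+1}d\,\frac{8L}{2s+1}.\]
Multiply by $\prod_{j<i}k_s(x_j)$, integrate in $x_1,\ldots,x_{i-1}$, and sum over $i$. This gives
\[\frac1{(s+1)^nd}\int\Big|K^\mu_{s,t}-\frac{K^{\hmu_\x}_t}{w}\prod_jk_s(x_j)\Big|\,d\mu\leq\frac{8nL}{2s+1}.\]
Combine this with its case $t=0$, as in \eqref{two}.
\end{proof}

\paragraph{Moving supports} For the uniform measure on a convex body the weight $W$ is not admissible. We use parts (ii) and (iii) of Proposition \ref{prop} instead.

\begin{theorem}\label{th-convex}
(i) Let $\mu$ be the uniform probability measure on a convex body $\cB\subset\R\times\R^p$. Then \eqref{intro-2} holds for all $s\geq1$ and $t\geq0$. It remains true when the exponents of $\y$ are restricted to a lower (downward closed) subset of $\{|\beta|\leq t\}$, with $d$ the cardinality of that subset.

(ii) For $\cB=\{|x|+|y|\leq1\}\subset\R^2$, we have $\Delta_{s,t}(\mu)\geq c\,t/s$ whenever $C\leq t\leq s$.
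\end{theorem}
\begin{proof}
(i) Since $\Delta_{s,t}\leq2$, we may assume that $\eta$ is less than a small absolute constant. After an affine change of $x$, the body projects onto $[-1,1]$. It then contains the graph of an affine map $\ell:[-1,1]\to\R^p$.

Let $\mu'$ be the image of $\mu$ under $(x,\y)\mapsto(x,\y-\ell(x))$. By inclusion of the polynomial spaces,
\[K^\mu_{s,t}(x,\y)\geq K^{\mu'}_{s-t,t}(x,\y-\ell(x)),\qquad K^\phi_s\geq K^\phi_{s-t}.\]
The two differences have integrals $td$ and $t$. The conditional CF commutes with translations of $\y$. Hence $\Delta_{s,t}(\mu)\leq\Delta_{s-t,t}(\mu')+2t/s$. So we may assume that every slice $\cB_x$ contains $0$.

Let $Z_\rho(x):=\int_{\rho\cB_x}\bv_t\bv_t^T\,d\y$ and $Z:=Z_1$. Up to a constant factor, $W(\theta)=|\sin\theta|\,Z(\cos\theta)$. The matrix $Z_\rho$ increases with $\rho$. By homogeneity of the monomials,
\[\det Z_\rho=\rho^{\gamma}\det Z,\qquad\gamma:=\sum_\beta(2|\beta|+p)\leq(2t+p)d .\]
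Thus $G:=\partial_\rho Z_\rho|_{\rho=1}$ satisfies $G\succeq0$ and $\tr(Z^{-1}G)=\gamma$. For $-1<x<x'<1$, convexity gives
\begin{equation}\label{cones}
\frac{1-x'}{1-x}\,\cB_x\subset\cB_{x'}\subset\frac{1+x'}{1+x}\,\cB_x .
\end{equation}
So $Z$ is locally Lipschitz on $(-1,1)$, and $-G/(1-x)\preceq dZ/dx\preceq G/(1+x)$. Consequently
\[|T(\theta)|_1\leq\frac{d+2\gamma}{|\sin\theta|}\leq\frac{4(t+p)d}{|\sin\theta|}.\]

We now modify $W$ near the endpoints. For $|\theta|\leq\eta$, put
\[W_1(\theta):=\sin\eta\cdot Z_{\rho(\theta)}(\cos\eta),\qquad\rho(\theta):=\frac{1+\cos\theta}{1+\cos\eta}\in[1,2].\]
Define $W_1$ symmetrically for $|\theta-\pi|\leq\eta$, and let $W_1=W$ elsewhere. Then $W_1$ is even and admissible, and $W_1\succeq W$ by \eqref{cones}.

The two short arcs contribute at most $C\gamma$ to $\Vert T_1\Vert_1$. Hence $\Vert T_1\Vert_1\leq C\eta\log(1/\eta)\,(2s+1)d$. Also $\int\tr(I-W_1^{-1}W)\,dm\leq\eta d$. Parts (ii) and (iii) of Proposition \ref{prop} give $\cE_s(W)\leq C\eta\log^4(1/\eta)$. The same argument with $\bv_t$ replaced by $1$ bounds $\cE_s(w)$. We conclude by \eqref{two}.

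(ii) We use two classical estimates for Jacobi weights on $[-1,1]$; see \cite{Nevai}. For $dx$, one has $K_s(x)\leq Cs(1-x^2)^{-1/2}$. For $(1-x)\,dx$, one has $K_s(x)\geq cs(1-x)^{-3/2}$ when $s^{-2}\leq1-x\leq1$.

Let $2/s\leq a\leq1$ and $F:=\cB\cap\{x\geq1-a^2\}$. In the coordinates $x\pm y$, the measure $\mu$ is uniform on $[-1,1]^2$ and $F\subset[1-2a^2,1]^2$. Our polynomials have degree at most $2s$ in each of these coordinates. So the first estimate gives
\[\int_FK^\mu_{s,t}\,d\mu\leq Cs^2a^2.\]
The marginal is $(1-|x|)\,dx\leq(1-x)\,dx$. So the second estimate gives
\[\int_FK^\phi_sK_t^{\hmu_x}d\mu\geq c\,tsa.\]
Take $a=bt/s$ with $b$ a small absolute constant, which is allowed once $t\geq2/b$. The two integrals then differ by at least a constant times $t^2$. Dividing by $(s+1)(t+1)$ proves (ii).
\end{proof}

Because the constant does not depend on the body, the CF can be disintegrated all the way down to univariate factors.

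\begin{corollary}
Let $\mu$ be uniform on a convex body in $\R^k$, and let $\mu_i$ be the conditional law of $x_i$ given $x_1,\ldots,x_{i-1}$. Let $K^\mu$ be the reciprocal CF for degree at most $s_i\geq1$ in $x_i$, and put $\eta_i:=\sum_{j>i}(s_j+1)/s_i$. Then
\[\frac1{\prod_i(s_i+1)}\int\Big|K^\mu-\prod_{i=1}^kK^{\mu_i}_{s_i}(x_i)\Big|\,d\mu\leq C\sum_{i<k}\eta_i\log^4(2+1/\eta_i).\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{th-convex}(i) with $x=x_1$, and then the induction hypothesis to each slice. The errors add because $K^{\mu_1}_{s_1}\mu_1/(s_1+1)$ is a probability measure.
\end{proof}

\subsection{Discussion}
We return to the setting of Theorem \ref{th-main} and to the functional in \eqref{lasserre}. For fixed $x$,
\[K^\mu_{s,t}(x,\cdot)/K^\phi_s(x)=\bv_t^TQ\bv_t,\qquad Q:=\K^e_s/K^\phi_s\succ0.\]
By Nesterov's theorem \cite{Nesterov}, as used in \cite{L1}, such a polynomial equals $\bv_t^T\M_t(\nu)^{-1}\bv_t$ for a unique functional $\nu=\nu_{x,s,t}$ on $\R[\y]_{2t}$ with $\M_t(\nu)\succ0$. Thus $\Lambda^\mu_{s,t}=\Lambda^\phi_s\Lambda_t^{\nu_{x,s,t}}$ exactly. With $M:=\M_t(\hmu_x)$, put
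\[Y:=M^{-1/2}\,\M_t(\nu_{x,s,t})\,M^{-1/2},\qquad\delta_s(x):=|Y-I|_2 .\]

\begin{corollary}\label{cor-nu}
If $W$ is admissible, then
\[\int\frac{\delta_s}{1+\delta_s}\ \frac{K^\phi_s\,d\phi}{s+1}\leq\frac{8d\,\big(\sqrt{\cI_t(\mu)}+\sqrt{\cI_0(\mu)}\,\big)}{2s+1}.\]
In particular, as $s\to\infty$ the moments of $\nu_{x,s,t}$ converge in $\phi$-measure to those of $\hmu_x$. If the conditionals are absolutely continuous, then $\nu_{x,s,t}$ has a representing measure outside a set of $x$ whose $\phi$-measure tends to $0$.
\end{corollary}
\begin{proof}
Let $\widetilde Q:=M^{1/2}QM^{1/2}=A^e_s/(wK^\phi_s)$. Apply the functional $\nu-\hmu_x$ to the identity that defines $\nu$. This gives $\tr(Y^{-1}(Y-I))=\tr(\widetilde Q(Y-I))$. Therefore
\[\frac{\delta_s^2}{1+\delta_s}\leq\tr\big(Y^{-1}(Y-I)^2\big)=\tr\big((I-\widetilde Q)(Y-I)\big)\leq\delta_s\,|\widetilde Q-I|_1 .\]
Moreover $\int|\widetilde Q-I|_1K^\phi_s\,d\phi\leq(s+1)d\,(\cE_s(W)+\cE_s(w))$. The stated bound follows from Proposition \ref{prop}(i).

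By the same proposition and the formula for $k_s$, the measures $K^\phi_s\phi/(s+1)$ tend to $\lambda$ in total variation. So $\delta_s\to0$ in measure.

Finally, let $\hmu_x$ be absolutely continuous. Then every nonzero nonnegative polynomial has a positive integral against $\hmu_x$. So its moments up to degree $2t$ form an interior point of the cone of moment vectors of measures on $\R^p$. Hence $\nu_{x,s,t}$ belongs to this cone as soon as $\delta_s(x)$ is small enough.
\end{proof}

\section{Conclusion}
Once the two degrees are separated, the Christoffel function does disintegrate into those of the marginal and of the true conditional. For log-Lipschitz densities on a fixed support the error is $O(1/s)$, whatever the degree $t$. On convex bodies of fixed dimension the worst error is of order $t/s$, up to logarithms. These bounds rest on estimates for matrix Christoffel functions that involve only the logarithmic derivative of the weight. Theorem \ref{th-sharp} gives the sharp $L^2$ estimate of this kind.

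Our estimates hold in mean rather than pointwise. We do not expect the constant in \eqref{intro-1} or the power of the logarithm in \eqref{intro-2} to be optimal. Corollary \ref{cor-nu} concerns the two-degree functional, and makes no claim about the conjecture of \cite{L1} in total degree. It would also be interesting to find an analogue of Theorem \ref{th-sharp} on spheres or balls.

\end{document}
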